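# Rewriting Ontological Queries without Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean conjunctive query under tuple-generating dependencies with the polynomial witness property can be rewritten into a nonrecursive Datalog program of polynomial size. That program uses extra constants and compares values. We ask which individual queries still have small rewritings when both are forbidden. For predicates of bounded arity, the answer is given by one monotone Boolean function, which evaluates the query while ignoring all joins. The size of the smallest equality-free Datalog rewriting and the monotone circuit size of this function are each polynomial in the other and the input size. The same holds for every homomorphism-closed Boolean query given by a Datalog program.

Over a fixed set of predicates and constants, equality-free rewritings of polynomial size therefore always exist. Under the polynomial witness property they can even be positive existential sentences, although they cannot be found in polynomial time unless P = NP. If queries may bring their own predicates or constants, then a fixed ontology of three inclusion dependencies has queries whose rewritings have linear size with equality and size $2^{n^{\Omega(1)}}$ without it.

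## 1 Introduction

### 1.1 Motivation

Query rewriting compiles an ontology $\Sigma$ and a query $q$ into a single query that an ordinary database system can evaluate. Gottlob and Schwentick [12] showed that the result can be a nonrecursive Datalog program of polynomial size, provided that every entailment of $q$ has a short chase proof. Their program guesses this proof. To do so it uses two constants $0$ and $1$, an inequality predicate, and rule heads such as $\mathrm{IfThen}(X,X,U,U)$, which test equality.

Kikot, Kontchakov, Podolskii and Zakharyaschev [15] proved that without the extra constants an exponential blow-up occurs in the worst case. Their hard instances use ontologies that grow with the query. This leaves open what the extra means contribute for a *given* query.

We study this question for rewritings that only read database atoms and combine them by joins, projections and unions. Such rewritings seem unable to guess. A guess is useful only if its alternatives exclude each other, as $X=0$ and $X=1$ do. A positive condition without equality can only demand that certain facts be present, and a database may contain the facts for both alternatives.

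There is, however, one source of exclusion. A wrong guess does harm only on a database that does not satisfy the query, and in such a database *the patterns that would satisfy the query are absent*. We show that this is enough to simulate arbitrary guesses, and we determine the cost.

### 1.2 Main Results

Queries are Boolean, and the arity of database predicates is bounded by a constant. A *signature* consists of the database predicates and of the constants that a query may mention. These constants are called *named*, and all other database values are *unnamed*.

A Datalog program is *equality-free* if it uses no $=$, no $\neq$ and no extra constants, and if the arguments of each intensional atom are pairwise distinct variables. The last condition excludes disguised comparisons like the rule head above. Database atoms may contain repeated variables and named constants.

**Definition 1 (Shape function).** A *shape* is a database atom over variables and named constants, up to renaming of variables. The shape of a fact is obtained by reading its unnamed values as variables. An atom or fact *fits* a shape $s$ if some substitution for its variables or unnamed values turns it into $s$. It fits a set $T$ of shapes if it fits a member of $T$. The *shape function* of a query $Q$ is defined by
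$$f_Q(T)=1\iff \text{some database that satisfies }Q\text{ consists of facts that fit }T.$$

This is a monotone Boolean function with one input for each shape. If $T$ is the set of shapes of a database $D$, then $f_Q(T)=1$ says that some witness for $Q$ can be matched into $D$ one fact at a time, with no regard to joins.

Our main result, stated in full in Section 3, is the following.

**Theorem 1.** *Let $Q$ be given by a Boolean conjunctive query and a set of tuple-generating dependencies (tgds) from a class with the polynomial witness property, of joint size $n$ and bounded arity. If $f_Q$ has a monotone circuit of size $c$, then $Q$ has an equality-free nonrecursive Datalog rewriting of size $n^{O(1)}c$. Conversely, an equality-free Datalog rewriting of size $t$, recursive or not, yields a monotone circuit for $f_Q$ of size $n^{O(1)}t^2$.*

Thus the chase and the joins of the query cost only a polynomial factor. Any further blow-up comes from deciding whether the right kinds of facts are available.

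The full theorem also covers homomorphism-closed queries given by arbitrary Datalog programs. It further relates equality-free positive existential (PE) rewritings to monotone *formulas* for $f_Q$. There the upper bound has an extra factor $\sigma^{O(\log\log n)}$, where $\sigma$ is the number of shapes.

### 1.3 Other Results

Over a fixed signature, $f_Q$ has a constant number of inputs. Hence Boolean conjunctive queries under linear or sticky tgds over a fixed signature have equality-free PE rewritings of polynomial size. Ontologies aside, over a fixed signature equality can be removed at polynomial cost from every PE sentence and from every Boolean Datalog program without $\neq$.

Both parts of the signature have to be bounded. We give a fixed DL-Lite ontology for which equality saves an exponential factor as soon as queries may use unboundedly many predicates, or unboundedly many constants. For PE rewritings under the polynomial witness property, the worst-case dependence on the number of shapes is $2^{\Theta(\sigma)}$.

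These are results about size. We make no claim that our rewritings are efficient to evaluate.

### 1.4 Structure of the Paper

Section 2 fixes the setting. Section 3 proves the main theorem, and Section 4 derives its consequences. Section 5 discusses earlier work and the sources of the techniques.

## 2 Preliminaries and Assumptions

Database predicates have arity between $1$ and a fixed constant $a$. A signature with $m$ predicates and $d$ named constants has $\sigma\le m(a+d)^a$ shapes. The size $n$ of an input includes its signature, so $\sigma=n^{O(1)}$. Sizes count occurrences of symbols.

A *database* is a finite set of facts. Homomorphisms fix the named constants. A *query* $Q$ is a class of databases closed under homomorphisms, and we write $D\models Q$ for membership. We disregard the trivial queries, which hold in no database or in every nonempty database.

A *tgd* is a rule $\varphi(\vec X,\vec Y)\to\exists\vec Z\,\psi(\vec X,\vec Z)$ whose two sides are nonempty conjunctions of atoms. A finite set $\Sigma$ of tgds and a Boolean conjunctive query (BCQ) $q$ give the query $\{D:(D,\Sigma)\models q\}$. A *rewriting* of $(\Sigma,q)$ is a program or sentence that defines this query.

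A *chase sequence* is a sequence of atoms, each taken from $D$ or obtained from earlier atoms by applying a tgd, with fresh nulls for the existential variables. A class of sets of tgds has the *polynomial witness property* (PWP) [12] if there is a polynomial $\gamma$ such that, whenever $(D,\Sigma)\models q$, the query $q$ maps into a chase sequence of length at most $\gamma(|\Sigma|,|q|)$. Constants hidden in $O$-notation may depend on $a$ and $\gamma$.

A *Datalog program* has a propositional goal and may be recursive. Its intensional predicates may have any arity. It may use $=$, $\neq$, named constants, and *auxiliary constants* that occur in no database. Thus the numbers and order relations of [12] can be supplied by facts in the program. Every variable of a rule must occur in a body atom other than $=$ or $\neq$. We consider only programs that define homomorphism-closed classes. This is automatic for rewritings and for programs without $\neq$.

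A *PE sentence* is built from database atoms and equalities by $\wedge$, $\vee$ and $\exists$. Quantifiers range over the values occurring in the database. The sentence is *equality-free* if it contains no equalities. Our constructions may produce empty conjunctions and disjunctions, which are simplified away at the end.

For a monotone Boolean function $f$, let $\mathrm{circ}(f)$ and $\mathrm{form}(f)$ be the least size of a circuit and of a formula for $f$ over binary $\wedge$ and $\vee$.

## 3 Main Result

**Theorem 1.** *Let $Q$ be a query over a signature of arity at most $a$ with $\sigma$ shapes.*

*(a) If $Q$ is defined by a Datalog program $P$ of size $n$, then it is defined by an equality-free program of size $n^{O(1)}\,\mathrm{circ}(f_Q)$, which is nonrecursive if $P$ is.*

*(b) Suppose $Q$ is given, in size $n$, by a BCQ and a set of tgds from a class with the PWP, or by a PE sentence. Then $Q$ is defined by an equality-free nonrecursive program of size $n^{O(1)}\,\mathrm{circ}(f_Q)$, and by an equality-free PE sentence of size $n^{O(1)}\,\sigma^{O(\log\log n)}\,\mathrm{form}(f_Q)$.*

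*(c) If $Q$ is defined by an equality-free program of size $t$, then $\mathrm{circ}(f_Q)=O(\sigma t^2)$. If it is defined by an equality-free PE sentence of size $t$, then $\mathrm{form}(f_Q)=O(\sigma t)$.*

**Proof.** Parts (a) and (b) share one construction, which has four steps.

1. We express $Q$ by a program that never compares database values but may guess bit strings.
2. We find a few conjunctive *tests*. They can be passed one at a time, but certain sets of them cannot be passed together unless $Q$ holds.
3. From the tests we build a choice among many values, in which only few values can be chosen at once unless $Q$ holds.
4. We encode a string by its hash values, in a way that tolerates a few simultaneous choices for each of them.

Part (c) is proved at the end.

**Notation and conventions.** We write $f$ for $f_Q$ and fix variables $\vec X=X_1,\dots,X_N$, where $N\ge a$ is chosen below. For a set $T$ of shapes, $G_T$ is the set of all database atoms over $\vec X$ and the named constants that fit $T$. We also read $G_T$ as a database whose unnamed values are the $X_j$.

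**Guessing strings.** We first allow *string variables* $W$, ranging over $\{0,1\}^r$. Formulas are built by $\wedge$, $\vee$, $\exists X_j$ and $\exists W$ from

- database atoms over $\vec X$ and the named constants;
- *bit conditions* $W[i]=\beta$, where $\beta\in\{0,1\}$;
- intensional atoms $A(\vec X,W)$, always with the full tuple $\vec X$ in its fixed order.

A *string program* consists of definitions $A(\vec X,W)\leftarrow\psi$, under least fixpoint semantics, and a goal sentence. Each definition, and the goal, may use at most four string variables.

A polynomial-time condition on up to three codes of polynomial length can be expressed in polynomial size. The codes occupy prefixes of three strings. A fourth string holds the gate values of a circuit for the condition, and each gate is checked by a few clauses of bit conditions.

**Lemma 1.** *In cases (a) and (b), there are $N,r=n^{O(1)}$ and a string program of size $n^{O(1)}$ that defines $Q$, such that*
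$$f(T)=1\quad\text{implies}\quad G_T\models Q. \tag{1}$$
*In case (a) the program is nonrecursive if $P$ is. In case (b) it consists of the goal sentence alone.*

*Proof.* In case (b), every database satisfying $Q$ has a subset of polynomial size that satisfies $Q$. This has a short certificate that can be checked in polynomial time: a chase sequence with a homomorphism from $q$, or a satisfying assignment. Let $N$ bound the number of values in such a subset. The goal is
$$\exists\vec X\,\exists W\Big(\mathrm{Valid}(W)\wedge\bigwedge_\alpha\big(W[i_\alpha]=0\vee\alpha\big)\Big).$$
Here $\alpha$ ranges over the polynomially many atoms over $\vec X$ and the named constants, and each has its own position $i_\alpha$. The condition $\mathrm{Valid}(W)$ says that the rest of $W$ certifies $D'\models Q$ for $D'=\{\alpha:W[i_\alpha]=1\}$.

The goal holds in $D$ exactly if some such $D'$ maps homomorphically into $D$, that is, exactly if $D\models Q$. If $f(T)=1$, then some $D'$ satisfying $Q$ consists of atoms that fit $T$. Thus $D'\subseteq G_T$, which gives (1).

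In case (a), let $N=2n+a$. A *term* is one of the $X_j$, a named constant or an auxiliary constant. A string codes a list $\Gamma$ of at most $n$ database or intensional atoms of $P$ over terms. We define $\mathrm{Prove}(\vec X,\Gamma)$ as the disjunction of four cases.

- **(P1)** $\Gamma$ is empty, or it is a single database atom $\alpha$ without auxiliary constants and $\alpha$ holds. This is written as a disjunction over all $\alpha$.
- **(P2)** $\Gamma$ is a concatenation $\Gamma'\Gamma''$, and both $\mathrm{Prove}(\vec X,\Gamma')$ and $\mathrm{Prove}(\vec X,\Gamma'')$ hold.
- **(P3)** Some substitution of terms into a rule of $P$ turns its head into $\Gamma$ and its relational body atoms into $\Gamma'$, and $\mathrm{Prove}(\vec X,\Gamma')$ holds. The substitution must make the two sides of each $=$ the same term, and those of each $\neq$ different terms.
- **(P4)** For some $j$, the variable $X_j$ does not occur in $\Gamma$, and $\exists X_j\,\mathrm{Prove}(\vec X,\Gamma)$ holds.

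The goal is $\exists\vec X\,\mathrm{Prove}(\vec X,\mathit{goal})$. Note that (P3) compares terms in a string, not database values.

Suppose the goal has a proof tree over $D$. Replace the values of $\vec X$ at the root, and the new value at each step (P4), by pairwise distinct fresh unnamed values. Let $D'$ consist of the resulting facts at the leaves. At every node, different terms now denote different values, so each step (P3) is a legal application of a rule of $P$. Hence $D'\models Q$. Restoring the old values is a homomorphism from $D'$ to $D$, so $D\models Q$.

Conversely, call an assignment *faithful* for $\Gamma$ if it gives distinct unnamed values to the variables occurring in $\Gamma$. We claim that $\mathrm{Prove}$ holds whenever a faithful assignment turns all atoms of $\Gamma$ into facts that are in $D$ or derived by $P$ over $D$.

We use induction on the height of the derivations. By (P2) and (P1), it suffices to treat one intensional atom. Consider the rule instance that derives its fact. Using (P4), store each unnamed value of this instance that does not occur in the fact in its own unused variable. Then (P3) applies, and the assignment is faithful for the new list. This proves the claim, so the string program defines $Q$.

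In the proof tree just built, each leaf atom has the same shape as a fact of $D$. If $f(T)=1$, choose $D\models Q$ with all facts fitting $T$. Then all leaf atoms belong to $G_T$. The same tree, with each $X_j$ always denoting itself, is a proof over $G_T$. This gives (1).

Finally, if $P$ is nonrecursive, these trees have height $O(n^2)$. One copy of $\mathrm{Prove}$ for each height then gives a nonrecursive string program. ∎

**Tests.** We next split the databases $G_T$ into pieces, each of which can be satisfied using a single fact.

**Example 1.** Let $Q$ be a query on directed graphs, let $N=2^\ell$, and let $T=\{E(X,Y)\}$. Then $G_T$ is the complete loop-free digraph on $N$ vertices. Suppose that it satisfies $Q$. Number its vertices by strings of $\ell$ bits. For each position $i$ and bit $\beta$, consider the test demanding all edges from the vertices whose $i$-th bit is $\beta$ to the other vertices. Each of these $2\ell$ tests is satisfiable in any graph with an edge. In a graph that violates $Q$, no tuple passes all of them, although a tuple might pass all but one.

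**Lemma 2.** *There are $k=O(\sigma\log N)$ conjunctions of database atoms $\varphi_1(\vec X),\dots,\varphi_k(\vec X)$, with associated shapes $s_1,\dots,s_k$, such that:*

*(i) if $D$ has a fact of shape $s_j$, then $\varphi_j$ is satisfiable in $D$;*

*(ii) if $D\not\models Q$ and $f(T)=1$, then no tuple satisfies all the $\varphi_j$ with $s_j\in T$.*

*Proof.* Fix a shape $s$. For a map $\pi$ from $\vec X$ to the arguments of $s$, let $\varphi_{s,\pi}$ be the conjunction of all atoms $\alpha$ with $\pi(\alpha)=s$. Any fact of shape $s$ gives a tuple satisfying $\varphi_{s,\pi}$.

At most $(N+1)^a$ atoms over $\vec X$ and the named constants fit $s$. For a uniformly random $\pi$, each of them occurs in $\varphi_{s,\pi}$ with probability at least $a^{-a}$. Hence $O(\log N)$ maps $\pi$ cover them all. We take the corresponding conjunctions for every $s$.

A tuple as in (ii) would be a homomorphism from $G_T$ to $D$. By (1), this would imply $D\models Q$. ∎

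By repeating tests, we may assume that $k\ge2$ is a power of two. We put $L=\sigma k^2$.

**Bounded choice.** The next lemma provides a choice among $2^B$ values. The number of values that can be chosen simultaneously does not depend on $B$. This is the only place where a circuit for $f$ enters the rewriting.

**Lemma 3.** *For every $B$ there are a tuple $\vec Z$ of variables and conditions $U_e(\vec Z)$, for $e\in\{0,1\}^B$, such that:*

*(i) if $D\models Q$, then each $U_e$ is satisfiable in $D$;*

*(ii) if $D\not\models Q$, then each tuple satisfies at most $L$ of the $U_e$.*

*Each $U_e$ is $f$ applied to conjunctions of database atoms. These conjunctions and $\vec Z$ have size $(2^Bn)^{O(1)}$.*

*Proof.* Let $\mathcal P$ be a family of $(2^Bk)^2$ maps $p:\{0,1\}^B\to\{1,\dots,k\}$ such that, for random $p\in\mathcal P$, the values $p(e)$ are uniform and pairwise independent. The affine maps of the field with $2^Bk$ elements, truncated to $\log k$ bits, give such a family. Let $\vec Z$ consist of one $N$-tuple $\vec Z^p$ for each $p\in\mathcal P$. The condition $U_e$ is $f$ with its input for the shape $s$ replaced by
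$$\bigwedge_{p\,:\,s_{p(e)}=s}\varphi_{p(e)}(\vec Z^p). \tag{2}$$

For (i), let $T$ be the set of shapes of $D$, so that $f(T)=1$. For every $p$ with $s_{p(e)}\in T$, choose $\vec Z^p$ to satisfy $\varphi_{p(e)}$. Then (2) holds for all $s\in T$, and so $U_e$ holds.

For (ii), suppose that a tuple satisfies $U_e$ for all $e$ in a set $I$ with $|I|>\sigma k^2$. For $e\in I$, let $T_e$ be the set of shapes for which (2) holds, so that $f(T_e)=1$. Let $T$ be the set of shapes that belong to $T_e$ for more than $k^2$ elements $e\in I$. At most $\sigma k^2$ of the sets $T_e$ contain a shape outside $T$. Hence some $T_e$ is a subset of $T$, and $f(T)=1$.

Choose $p\in\mathcal P$ at random. For $j$ with $s_j\in T$, let $\xi_j$ count the $e\in I$ with $s_j\in T_e$ and $p(e)=j$. Its mean exceeds $k$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality gives $\Pr[\xi_j=0]<1/k$.

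There is therefore a $p$ for which all these $\xi_j$ are positive. By (2), the tuple $\vec Z^p$ then satisfies every $\varphi_j$ with $s_j\in T$. This contradicts Lemma 2. ∎

**Reading a string from bounded choices.** This step is purely propositional. Identify strings with vectors in $\mathbb F_2^r$. For every linear map $M:\mathbb F_2^r\to\mathbb F_2^b$ and every $e\in\mathbb F_2^b$, take a Boolean variable $u_{M,e}$. Only a few of these variables will be used.

The *assignment of a string $w$* makes $u_{M,e}$ true exactly if $Mw=e$. An arbitrary assignment is *$L$-bounded* if, for each $M$, it makes at most $L$ variables $u_{M,e}$ true. An $L$-bounded assignment need not come from any set of strings.

**Lemma 4.** *Let $r\ge4$ and $L\ge2$. There are $B=O(\log(rL))$ and a family $\mathcal H$ of at most $2^B$ linear maps on $\mathbb F_2^r$, each with at most $B$ output bits, with the following property. For all $H\in\mathcal H$, all $c$ in the target space of $H$, $i\le r$ and $\beta\in\{0,1\}$, there are monotone circuits $\mathrm{Bit}_{H,c,i,\beta}$ of size $(rL)^{O(1)}$, in variables $u_{M,e}$ with $|e|\le B$, such that:*

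*(i) the assignment of $w$ satisfies $\mathrm{Bit}_{H,Hw,i,w[i]}$ for all $H$ and $i$;*

*(ii) for every $L$-bounded assignment there is an $H\in\mathcal H$ such that, for all $c$ and $i$, at most one of $\mathrm{Bit}_{H,c,i,0}$ and $\mathrm{Bit}_{H,c,i,1}$ is true.*

*The same holds with monotone formulas of size $r^{O(1)}L^{O(\log\log r)}$ in place of circuits.*

*Proof.* Let $\nu_0$ be the least number of the form $2^{2^j}$ with $\nu_0\ge r$. Then $\nu_0\le r^2$. Choose $B=O(\log(rL))$ with $2^B\ge B\nu_0^2(L+1)^2$.

*Hash functions.* For a power of two $\nu$ with $2\le\nu\le\nu_0$, let $b_\nu=\lceil\log(B\nu^2(L+1)^2)\rceil\le B$. Let $\mathcal H_\nu$ consist of the $\mathbb F_2$-linear maps
$$\mathbb F_2^{B\nu}\to\mathbb F_{2^{b_\nu}},\qquad y\mapsto\sum_i y[i]\,\rho^{\,i-1},$$
one for each $\rho\in\mathbb F_{2^{b_\nu}}$. Two distinct vectors collide under fewer than $B\nu$ of these maps. Counting pairs gives the following property.

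> **(S)** Given at most $\nu$ sets of at most $L+1$ vectors each, some member of $\mathcal H_\nu$ is injective on each of the sets.

*Candidates.* A *view of width $\nu$* is a linear map $V:\mathbb F_2^r\to\mathbb F_2^{B\nu}$. Given an assignment, put
$$\mathrm{Cand}(V)=\{y\in\mathbb F_2^{B\nu}: u_{KV,Ky}\text{ is true for all }K\in\mathcal H_\nu\}.$$
For an $L$-bounded assignment we have $|\mathrm{Cand}(V)|\le L$. Indeed, by (S), some $K$ would separate any $L+1$ candidates, and then $L+1$ variables $u_{KV,e}$ would be true.

For a view $V$ and a set $\mathcal E$ of linear equations on its target space, we construct a monotone formula $\Phi(V;\mathcal E)$ with two properties.

> **(A)** If $Vw$ satisfies $\mathcal E$, then the assignment of $w$ satisfies $\Phi(V;\mathcal E)$.
>
> **(B)** If an $L$-bounded assignment satisfies $\Phi(V;\mathcal E)$, then some $y\in\mathrm{Cand}(V)$ satisfies $\mathcal E$.

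These yield (i) and (ii). Let $V_0$ pad $w$ with zeros to width $\nu_0$, and let $\mathcal H=\{KV_0:K\in\mathcal H_{\nu_0}\}$, indexed by $K$. Put
$$\mathrm{Bit}_{KV_0,c,i,\beta}=\Phi(V_0;\ Ky=c,\ y[i]=\beta).$$
Then (i) follows from (A). For (ii), take $K$ injective on $\mathrm{Cand}(V_0)$ and apply (B).

*Construction of $\Phi$.* For $\nu=2$, put
$$\Phi(V;\mathcal E)=\bigvee_{y\text{ satisfying }\mathcal E}\ \bigwedge_{K\in\mathcal H_2}u_{KV,Ky}.$$
Both properties are immediate.

For $\nu>2$, write $\nu=\kappa\mu$ with powers of two $2\le\kappa\le\mu$, to be chosen later. Split a vector $y$ into $\kappa$ *rows* $y_1,\dots,y_\kappa$ of $B\mu$ bits each. We use three kinds of narrower views.

- $V_i$ is the $i$-th row of $V$. It has width $\mu$.
- For $H\in\mathcal H_\mu$, the view $V^H$ sends $w$ to $(HV_1w,\dots,HV_\kappa w)$.
- For a linear form $\lambda(y)=\sum_i\lambda_i(y_i)$, the view $V^\lambda$ sends $w$ to $(\lambda_1(V_1w),\dots,\lambda_\kappa(V_\kappa w))$.

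In $V^H$ and $V^\lambda$, each entry is padded with zeros to $B$ bits, so these views have width $\kappa$. In equations for them, we write $z$ for the unknown vector and $z_i$ for its $i$-th entry without the padding.

Let $H\in\mathcal H_\mu$, let $J\in\mathcal H_\kappa$, and let $c$ be in the target space of $J$. Relative to these, define for an equation $\lambda(y)=\beta$
$$
\begin{aligned}
\Psi(\lambda,\beta)=\bigwedge_{J'\in\mathcal H_\kappa}\bigvee_{c'}\Big[\ &\Phi\big(V^\lambda;\ J'z=c',\ \textstyle\sum_i z_i=\beta\big)\\
&\wedge\bigwedge_{i\le\kappa}\bigvee_{h,\delta}\Big(\Phi(V^\lambda;\ J'z=c',\ z_i=\delta)\\
&\qquad\qquad\wedge\Phi(V^H;\ Jz=c,\ z_i=h)\\
&\qquad\qquad\wedge\Phi(V_i;\ Hy_i=h,\ \lambda_i(y_i)=\delta)\Big)\Big].
\end{aligned}
$$
Here $c'$ and $h$ range over the target spaces of $J'$ and $H$, and $\delta$ is a bit. For a system of equations, $\Psi$ denotes the conjunction of these formulas over its scalar equations. Now put
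$$\Phi(V;\mathcal E)=\bigwedge_{H\in\mathcal H_\mu}\ \bigwedge_{J\in\mathcal H_\kappa}\ \bigvee_c\Big[\Psi(\mathcal E)\wedge\bigwedge_{K\in\mathcal H_\nu}\bigvee_e\big(u_{KV,e}\wedge\Psi(Ky=e)\big)\Big].$$

*Correctness.* Property (A) follows by induction on the width, choosing the true values
$$c=JV^Hw,\quad e=KVw,\quad c'=J'V^\lambda w,\quad h=HV_iw,\quad\delta=\lambda_i(V_iw).$$

For (B), use (S) to choose $H$ injective on each of the $\kappa\le\mu$ sets $\mathrm{Cand}(V_i)$. Then choose $J$ injective on $\mathrm{Cand}(V^H)$. Take $c$ for which the bracket in $\Phi$ is true.

Let $z^*$ be the unique member of $\mathrm{Cand}(V^H)$ with $Jz^*=c$. Let $y^*_i$ be the unique member of $\mathrm{Cand}(V_i)$ with $Hy_i^*=z_i^*$. Where no such member exists, take the zero vector. This defines a vector $y^*$ that depends only on the assignment and on $H,J,c$. We claim:
$$\text{if }\Psi(\lambda,\beta)\text{ is true, then }\lambda(y^*)=\beta. \tag{3}$$

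To see this, choose $J'$ injective on $\mathrm{Cand}(V^\lambda)$, and take $c'$ for which the bracket in $\Psi$ is true. By induction, there is a unique $z\in\mathrm{Cand}(V^\lambda)$ with $J'z=c'$, and it satisfies $\sum_i z_i=\beta$. For each $i$, take $h,\delta$ that make the three inner formulas true, and apply (B) to each of them.

- The first gives $\delta=z_i$.
- The second gives $h=z^*_i$.
- The third then gives $\lambda_i(y_i^*)=\delta$.

Summing over $i$ proves (3).

By (3), $y^*$ satisfies $\mathcal E$. Moreover, for every $K$ there is an $e$ such that $u_{KV,e}$ is true and $Ky^*=e$. Thus $y^*\in\mathrm{Cand}(V)$, which proves (B).

*Size.* Every system that occurs has at most $2B$ scalar equations. A formula of width $2$ has size $2^{O(B)}$. A formula of width $\nu>2$ consists of $(B\nu L)^{O(1)}$ connectives, variables and formulas of smaller width.

To obtain small formulas, take $\kappa=\mu=\sqrt\nu$. The widths are $\nu_0,\nu_0^{1/2},\nu_0^{1/4},\dots,2$. There are $O(\log\log r)$ of them, and their product is at most $\nu_0^2$. The total size is
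$$2^{O(B)}\,\nu_0^{O(1)}\,(BL)^{O(\log\log r)}=r^{O(1)}L^{O(\log\log r)}.$$

To obtain small circuits, take $\kappa=2$ and share equal subformulas. All views $V^H$ and $V^\lambda$ now have width $2$. The views of larger width are the segments of $V_0$ obtained by repeated halving, and there are fewer than $\nu_0$ of them.

Such a segment occurs only with systems of the form $\{Hy=h,\ \lambda(y)=\delta\}$. By induction from the top, $\lambda$ is the restriction to the segment of a form $y\mapsto y[i]$, or of one output bit of a hash function for an enclosing segment. This leaves $(rL)^{O(1)}$ pairs of a segment and a system, and each contributes $(rL)^{O(1)}$ gates. ∎

**Proof (continued).** We now remove the string variables from the program of Lemma 1. Apply Lemma 4 with its string length $r$ and with $L=\sigma k^2$. Then apply Lemma 3 with the resulting $B$.

For each string variable $W$, take a new tuple $\vec Z_W$ of ordinary variables. It consists of one copy $\vec Z_{W,M}$ of $\vec Z$ for each map $M$ occurring in the circuits $\mathrm{Bit}$. Let $\mathrm{Bit}_{H,c,i,\beta}(\vec Z_W)$ result from substituting $U_e(\vec Z_{W,M})$ for $u_{M,e}$, where $e$ is padded to $B$ bits.

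A *tag* is a pair $(H,c)$ as in Lemma 4. We translate a formula relative to a choice of one tag for each free string variable. If $W$ has the tag $(H,c)$, then
$$W[i]=\beta\ \mapsto\ \mathrm{Bit}_{H,c,i,\beta}(\vec Z_W),\qquad\qquad A(\vec X,W)\ \mapsto\ A_{H,c}(\vec X,\vec Z_W).$$
A string quantifier is translated by
$$\exists W\,\psi\ \mapsto\ \exists\vec Z_W\bigwedge_{H\in\mathcal H}\bigvee_c\ (\text{translation of }\psi\text{ with the tag }(H,c)\text{ for }W).$$
Everything else is unchanged. The predicate $A_{H,c}$ is defined by translating the definition of $A$ with the tag $(H,c)$. The translated goal fails on the empty database, since it starts with $\exists\vec X$. So let $D$ be nonempty.

Suppose $D\models Q$. For each string $w$, Lemma 3(i) gives a tuple $\vec z_w$ whose part for each $M$ satisfies $U_{Mw}$. By Lemma 4(i) and monotonicity, $\mathrm{Bit}_{H,Hw,i,w[i]}(\vec z_w)$ holds for all $H$ and $i$.

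Induction on fixpoint stages and on formulas now shows that a true formula has a true translation, when each free string $w$ is represented by $\vec z_w$ with any tag of the form $(H,Hw)$. At a string quantifier with witness $w$, we choose $\vec z_w$ and answer every $H$ by $c=Hw$. Hence the translated goal holds.

Suppose $D\not\models Q$. By Lemma 3(ii), every tuple $\vec z$ induces an $L$-bounded assignment. Call a tag $(H,c)$ *good* for $\vec z$ if $H$ is as in Lemma 4(ii). In that case, let $w(\vec z,H,c)$ be the string whose $i$-th bit is $1$ exactly if $\mathrm{Bit}_{H,c,i,1}(\vec z)$ holds. Then $\mathrm{Bit}_{H,c,i,\beta}(\vec z)$ implies that this bit is $\beta$, for both values of $\beta$.

The same induction shows that if a translation is true with good tags, then the original formula is true for the strings $w(\vec z,H,c)$. At a string quantifier with witness $\vec z$, we select the conjunct of an $H$ given by Lemma 4(ii), and then a true disjunct $c$. The original goal is false in $D$, so the translated goal is false too.

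Thus the translation defines $Q$. There are $2^{O(B)}=n^{O(1)}$ tags, and at most four string variables are in scope at any point. So the translation consists of $n^{O(1)}$ symbols and copies of $\mathrm{Bit}$.

With circuits for $\mathrm{Bit}$ and for $f$, it has $n^{O(1)}\mathrm{circ}(f)$ gates and subformulas, each with $n^{O(1)}$ free variables. Introduce a predicate for each of them, with its free variables as arguments. Use one rule for a conjunction or a quantifier, and one rule for each disjunct of a disjunction. Guard each variable by a unary predicate that collects the values occurring in the database. The resulting program is equality-free, and it is nonrecursive if the string program is. This proves (a) and the first claim of (b).

In case (b), there are no intensional atoms. With formulas for $\mathrm{Bit}$ and for $f$, the translation is therefore an equality-free PE sentence of size $n^{O(1)}L^{O(\log\log n)}\mathrm{form}(f)$. Since $L=O(\sigma^3\log^2n)$ and $(\log n)^{O(\log\log n)}=n^{o(1)}$, this completes (b).

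**The lower bound.** For (c), let $P'$ be an equality-free program for $Q$. Given $T$, form a propositional program $P'_T$ as follows. Delete the arguments of all intensional atoms, and replace each database atom $\alpha$ by the truth value of "$\alpha$ fits $T$". We claim that $P'_T$ derives the goal exactly if $f(T)=1$.

If $f(T)=1$, take a derivation of the goal over a database whose facts fit $T$. Every database atom matched in this derivation fits $T$. Deleting all arguments gives a derivation in $P'_T$.

Conversely, suppose that $P'_T$ derives $A$. We show by induction that, for every tuple $\vec b$ of distinct unnamed values, $P'$ derives $A(\vec b)$ over some database whose facts fit $T$.

Consider the last rule used. Its head variables are distinct, so we can assign $\vec b$ to them, and distinct fresh unnamed values to the other variables. The database atoms of the rule become facts that fit $T$. Each intensional body atom receives a tuple of distinct unnamed values, so the induction hypothesis applies to it. The union of all the facts obtained is the required database. For the goal, this says that $f(T)=1$.

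The condition "$\alpha$ fits $T$" is a disjunction of at most $\sigma$ inputs, and $P'_T$ reaches its fixpoint in at most $t$ rounds. Hence $\mathrm{circ}(f)=O(\sigma t^2)$.

For an equality-free PE sentence, rename the bound variables apart, delete the quantifiers, and make the same replacement. This gives a monotone formula of size $O(\sigma t)$. As before, it is true if $f(T)=1$. If it is true, then the atoms of the sentence that fit $T$, read as a database, satisfy the sentence, so $f(T)=1$. This concludes the proof of Theorem 1. ∎

**Remark 1.** Given a circuit or formula for $f_Q$, the rewriting can be computed in time polynomial in the stated size bound. The maps $\pi$ of Lemma 2 are found greedily by the method of conditional expectations, and all other steps are explicit.

**Remark 2.** Two limitations remain. Our programs have intensional predicates of polynomial arity, whereas those of [12] have small arity. Also, we do not know whether the factor $\sigma^{O(\log\log n)}$ for PE sentences can be removed. This factor is polynomial whenever $\sigma\le n^{O(1/\log\log n)}$.

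## 4 Further Results Derived From the Main Theorem

### 4.1 Fixed Signatures

Every monotone function of $\sigma$ inputs has a monotone formula of size $O(\sigma2^\sigma)$. Moreover, $\sigma^{O(\log\log n)}\le2^{O(\sigma)}n^{O(1)}$, because $\log\sigma\cdot\log\log n\le\log^2\sigma+(\log\log n)^2$. Theorem 1 therefore gives the following.

**Theorem 2.** *Consider signatures of bounded arity with $\sigma$ shapes.*

*(a) Every Datalog program of size $n$ that defines a homomorphism-closed Boolean query has an equivalent equality-free program of size $2^\sigma n^{O(1)}$. Nonrecursive programs remain nonrecursive.*

*(b) Every PE sentence of size $n$, and every BCQ with a set of tgds from a class with the PWP, of joint size $n$, is equivalent to an equality-free PE sentence of size $2^{O(\sigma)}n^{O(1)}$.*

*Both bounds are polynomial if $\sigma=O(\log n)$, and in particular over every fixed signature.*

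### 4.2 Linear TGDs, DL-Lite and Sticky TGDs

Linear tgds have a single body atom. Those of bounded arity have the PWP, by an argument of Johnson and Klug [14]. They include the inclusion dependencies of bounded arity and the positive axioms of DL-Lite$_{\mathcal R}$. Sticky tgds over a fixed signature also have the PWP. See [12, Section 4] for these facts.

**Corollary 1.** *Over a fixed signature, BCQs under linear tgds, under positive DL-Lite$_{\mathcal R}$ axioms, or under sticky tgds have PE rewritings of polynomial size that use no equality, no inequality and no extra constants.*

### 4.3 A Fixed Ontology That Needs Equality

Fixing only the ontology is not enough. Let $\Sigma_0$ consist of the following inclusion dependencies, which are also DL-Lite$_{\mathcal R}$ axioms:
$$A(X)\to\exists Y\,S(X,Y),\qquad S(X,Y)\to S(Y,X),\qquad S(X,Y)\to R(X,Y).$$

**Lemma 5.** *Let $\chi$ be a 3-CNF with distinguished variables $v_1,\dots,v_m$. For $x\in\{0,1\}^m$, let $g(x)=1$ exactly if $\chi$ has a satisfying assignment with $v_j\le x_j$ for all $j\le m$. One can compute in polynomial time a BCQ $q$ of size $O(|\chi|+m)$ such that*

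*(i) $(\Sigma_0,q)$ has a PE rewriting with equality of size $O(|q|)$, and*

*(ii) $g$ is obtained from the shape function of $(\Sigma_0,q)$ by fixing some inputs.*

*The signature has arity two. It can be chosen to have $m+4$ predicates and no constants, or four predicates and $m+2$ constants.*

*Proof.* Let $\mathrm{Sel}(X,Y,Z)$ abbreviate
$$R(X,U),\ R(Z,U),\ S(U,U'),\ R(Y,U'),\ R(Z,U'),$$
with fresh variables $U,U'$ at each use. Its purpose is to express $Z\in\{X,Y\}$.

The *main variables* of $q$ are $Z_0$, $Z_1$, a variable $X_\ell$ for each literal $\ell$, and a variable $Y_C$ for each clause $C$. In the constant-free version, $q$ consists of

- $A(X)$ for each main variable $X$;
- $\mathrm{Sel}(X_v,X_{\neg v},Z_0)$ and $\mathrm{Sel}(X_v,X_{\neg v},Z_1)$ for each propositional variable $v$;
- $\mathrm{Sel}(X_{\ell_1},X_{\ell_2},Y_C)$ and $\mathrm{Sel}(Y_C,X_{\ell_3},Z_1)$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$;
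- $E_0(Z_0,Z_1)$, and $E_j(X_{v_j},Z_1)$ for $1\le j\le m$.

In the version with constants, $Z_0$ and $Z_1$ are replaced by named constants $0$ and $1$. The atoms of the last item are replaced by $E(X_{v_j},d_j)$, with named constants $d_1,\dots,d_m$.

The chase of a database symmetrizes $S$ and copies it into $R$. For each fact $A(b)$ it also creates a null $b'$, which is linked by $S$ and $R$, in both directions, to $b$ and to nothing else. No null satisfies $A$, so main variables must be mapped to database values.

In a match of $\mathrm{Sel}$ on database values, at most one of $U,U'$ is a null. If $U$ is a null, then $X=Z=U'$. If $U'$ is a null, then $Y=Z=U$. Each of the three cases is described by a fixed PE formula with equality. Replacing every copy of $\mathrm{Sel}$ by their disjunction proves (i).

For (ii), let $D_x$ contain $A(0)$, $A(1)$ and all four $R$-facts over $\{0,1\}$. In the constant-free version, where $0$ and $1$ are unnamed, add $E_j(0,1)$ for $0\le j\le m$, and $E_j(1,1)$ whenever $x_j=1$. In the other version, add $E(0,d_j)$ for all $j$, and $E(1,d_j)$ whenever $x_j=1$. The set $T_x$ of shapes of $D_x$ consists of a fixed set and one further shape for each $j$ with $x_j=1$. We show that $f_Q(T_x)=g(x)$, where $Q$ is the query of $(\Sigma_0,q)$.

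Suppose $g(x)=1$, and take a corresponding satisfying assignment. Map $Z_i$ to $i$, each $X_\ell$ to the truth value of $\ell$, and $Y_C$ to that of $\ell_1\vee\ell_2$. In the chase of $D_x$, $\mathrm{Sel}$ holds on values from $\{0,1\}$ whenever its third argument equals one of the first two. Hence $D_x\models Q$, and $f_Q(T_x)=1$.

Conversely, let $D\models Q$ consist of facts that fit $T_x$, and fix a match of $q$ in its chase. Since $D$ has no $S$-facts, every copy of $\mathrm{Sel}$ uses a null and so forces $Z\in\{X,Y\}$. The images of $Z_0$ and $Z_1$ differ, either because no loop $E_0(b,b)$ fits $T_x$, or because they are different constants.

Thus $X_v$ and $X_{\neg v}$ take these two images in some order. Declare $\ell$ true if $X_\ell$ has the image of $Z_1$. This assignment satisfies every clause. If $v_j$ is true, then $D$ contains a fact $E_j(b,b)$, respectively $E(1,d_j)$. That fact fits $T_x$ only if $x_j=1$. Hence $g(x)=1$. ∎

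By the Cook–Levin construction, every family of monotone functions in NP can be presented as in Lemma 5, with $|\chi|=m^{O(1)}$. We use two published lower bounds.

- Deciding whether a graph on $\ell$ vertices has a clique of size $\lfloor\frac14(\ell/\log\ell)^{2/3}\rfloor$ requires monotone circuits of size $2^{\Omega((\ell/\log\ell)^{1/3})}$ (Alon and Boppana [1]).
- Some family of monotone functions in NP, on $m$ inputs, requires monotone formulas of size $2^{\Omega(m)}$ (Pitassi and Robere [18]).

**Theorem 3.** *The following hold for the fixed ontology $\Sigma_0$.*

*(a) There is an infinite family of BCQs $q$ that have PE rewritings with equality of size $O(|q|)$, but whose equality-free Datalog rewritings, even recursive ones, have size $2^{|q|^{\Omega(1)}}$. The family can be chosen without constants, or over four fixed predicates.*

*(b) For infinitely many $\sigma$, there is a constant-free BCQ of size $\sigma^{O(1)}$, over a binary signature with $\sigma$ shapes, whose equality-free PE rewritings have size $2^{\Omega(\sigma)}$.*

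*(c) Unless P = NP, no polynomial-time algorithm computes equality-free Datalog or PE rewritings of all constant-free BCQs over the predicates $A,R,S,E_0$.*

*Proof.* For (a), apply Lemma 5 to the clique function and use Theorem 1(c).

For (b), do the same with the functions of Pitassi and Robere, using the constant-free version. Its signature has $\sigma=2m+7$ shapes.

For (c), take $m=0$. Then there is a fixed set $T$ of shapes such that $f_Q(T)=1$ exactly if $\chi$ is satisfiable. The proof of Theorem 1(c) evaluates $f_Q(T)$ in polynomial time from any equality-free rewriting. ∎

Part (b) shows that the factor $2^{O(\sigma)}$ in Theorem 2(b) is optimal up to the constant in the exponent. By Remark 1, the only obstacle in part (c) is finding the truth table of $f_Q$, which has constant size over a fixed signature.

## 5 Related Work on Query Rewriting

The PWP, and the idea of letting a rewriting guess a chase sequence, are due to Gottlob and Schwentick [12]. Case (b) of Lemma 1 is a variant of their idea. Polynomial PE rewritings with equality and two constants were given in [15, 11], building also on Avigad's elimination of definitions [2].

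The same papers prove exponential lower bounds for rewritings without extra constants. The method of [15] reads a monotone circuit off a rewriting, and Theorem 1(c) follows it. The bounds of [15] use growing ontologies and one-element databases, and they survive the addition of equality. Those of Theorem 3 hold for a fixed ontology and are caused by the absence of equality.

Bienvenu et al. [7] relate rewritings over OWL 2 QL ontologies to hypergraph functions and classify their size by ontology depth and query structure. Their rewritings may use equality. In [6], a particular NP-hard family of queries over a fixed ontology is shown to have first-order rewritings of polynomial size that cannot be constructed in polynomial time unless P = NP. Theorem 3(c) is the analogous statement for queries whose rewritings with equality are easy to construct. Berkholz and Chen [5] use monotone circuit bounds for a different compilation problem, that of reducing the number of variables in PE sentences. We know of no earlier polynomial bound for equality-free rewritings in the generality of Theorem 2, and of no characterization of their size for individual queries.

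Removing repeated variables and constants from intensional atoms is known as rectification [19]. The classical procedure creates a predicate for each pattern of repetitions, so it can be exponential in the intensional arity. Theorem 2(a) avoids this for Boolean programs over a fixed database signature. The use of homomorphism closure to dispose of inequalities, as in Lemma 1, goes back to Feder and Vardi [10]. The shape function is a refinement, from sets of predicates to sets of shapes, of the query nonemptiness problem studied by Baader et al. [3].

Lemma 4 draws on ideas from hardness of approximation. Assignments that give several values to each variable appear in the work of Dinur and Safra [9] and of Barto and Kozik [4]. The monotone pattern "for every hash function there is a hash value" was used by Marx [17]; see [13, 16] for recent developments, including linear hashing. A recursion of depth $\log\log n$ that tolerates superposed assignments occurs in the work of Dinur, Kindler, Raz and Safra [8]. Our proof is self-contained and does not use the PCP theorem. Lemmas 2 and 3 make these ideas applicable to rewriting, by deriving a bound on the number of simultaneous choices from the failure of the query itself.
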